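# The Value of Removing Products in Assortment Optimization Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In assortment optimization over time, a firm introduces at most one product per period, never removes a product, and maximizes its total expected revenue over a finite horizon. In this note, we ask how much the firm would gain if it could also remove products. We show that for every horizon and every monotone choice model, removals multiply the optimal revenue by at most 4/3. Here periods have equal weight, and bringing back a removed product counts as an introduction. The constant 4/3 is best possible, even for utility maximization models. If all removals must take place in a single period, then the exact constant is 5/4, and it is approached under the multinomial logit model.

## 1 Introduction

A firm that builds its assortment gradually faces a conflict between early and late revenue. A cheap, popular product earns well while little else is on offer, but later it draws customers away from the expensive products that the firm has had time to introduce. Davis, Topaloglu and Williamson [8] model this situation with two restrictions: the firm adds at most one product per period, and it keeps every product that it adds. The first restriction reflects a limited capacity to launch products. The second is often a commitment that the firm could drop. In this note, we determine how much dropping it can be worth.

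The answer is one third of the revenue. Under any monotone choice model, for every plan that uses removals there is a plan without removals that earns at least 3/4 as much, and no larger constant is valid. In particular, an $\alpha$-approximation algorithm for the problem of [8] is a $3\alpha/4$-approximation algorithm for the problem with removals. A single round of removals can be worth one quarter of the revenue, and no more.

The closest earlier work compares plans without removals to the sum of the single-period optima, which also bounds the revenue of any plan with removals. Davis et al. [8] obtain 1/2 of this sum. Gallego et al. [9] study product framing, where a customer views a random number of pages, and obtain $6/\pi^2$ of the corresponding benchmark for a class of distributions that includes the uniform one. These results bound our ratio by $2$ and by $\pi^2/6\approx1.645$. As we show in §2, no comparison with this benchmark can give 4/3, so our proof has to use the overlap between the assortments of different periods. We borrow from [8] the idea of ordering products by their revenue contributions. Our tight example uses geometrically separated prices and customer probabilities, as in Aouad et al. [1] and Berbeglia and Joret [3].

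Nested solutions also arise in other settings. Aouad and Segev [2] give an approximation scheme for ranking products under the multinomial logit model. Caro et al. [7] time the introduction of products whose appeal decays. Bernstein et al. [4] and Bienkowski et al. [5] seek one ordering that is good at every cardinality for a monotone objective, and Born et al. [6] study cumulative additive rewards with an unknown horizon. We are not aware of earlier work that determines the value of removals when the rate of introductions is held fixed.

We define the two problems in §2, prove the upper bounds in §3, and show that they are tight in §4.

## 2 Preliminaries

There is a finite set of items, and item $j$ has revenue $r_j\ge0$. When the set $S$ is offered, item $j\in S$ is bought with probability $P_j(S)$, where $\sum_{j\in S}P_j(S)\le1$. The expected revenue is $R(S)=\sum_{j\in S}r_jP_j(S)$. Following [8], we call the choice model *monotone* if
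$$P_j(S)\ge P_j(S')\qquad\text{whenever } j\in S\subseteq S'.$$
Every utility maximization model is monotone. The function $R$ itself need not be increasing.

A *plan* is a sequence of assortments $U_1,\dots,U_T$ with $|U_t\setminus U_{t-1}|\le1$ for all $t$, where $U_0=\emptyset$. It earns $\sum_{t=1}^TR(U_t)$. A plan is *nested* if $U_{t-1}\subseteq U_t$ for all $t$, and it has *one round of removals* if this inclusion fails for at most one $t$. Let OPT be the largest revenue of a nested plan, and let REM be the largest revenue of any plan. At the end of §4, we treat the variant in which unused introductions may be saved for later periods.

Let $\mathrm{OPT}_t=\max_{|S|\le t}R(S)$. Then $\mathrm{OPT}\le\mathrm{REM}\le\sum_t\mathrm{OPT}_t$, but the last bound is too weak for our purposes. To see this, take $T=10$ and disjoint blocks of $k$ items for $k=1,\dots,10$. An offered item sells with probability $1/10$ if the assortment lies within its block, and with probability $0$ otherwise. Set prices so that, in the first case, an item of block $k$ earns $1/\sum_{t=1}^{10}\min(t,k)$ per period. This model is monotone and $\mathrm{OPT}=1$, whereas $\sum_t\mathrm{OPT}_t\ge\sum_{k=1}^{10}2/(21-k)>1.337$.

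## 3 Upper Bounds

In this section, we first prove the bound of 4/3 and then the bound of 5/4. Fix a monotone choice model and a plan $U_1,\dots,U_T$. If $\mathrm{OPT}=0$, then every singleton earns nothing, and hence so does every assortment. We may therefore scale the revenues so that $\mathrm{OPT}=T$.

Give the item introduced in period $i$ the *label* $i$, and let $b_i$ be the last period of that uninterrupted stay in the assortment. An item that returns gets a new label. If nothing is introduced in period $i$, then label $i$ is *blank* and $b_i=i$. Let
$$A_t=\{i:i\le t\le b_i\},\qquad u_t=|A_t|.$$
Then $u_1=1$ and $u_{t+1}\le u_t+1$. For $i\in A_t$, define the *share* $c_t(i)$ to be $r_jP_j(U_t)$ if $i$ labels item $j$, and $0$ if $i$ is blank. We write $c_t(L)=\sum_{i\in L}c_t(i)$, so that $R(U_t)=c_t(A_t)$.

**Observation 3.1** *Let $\emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_T$ be sets of labels with $|L_t\setminus L_{t-1}|\le1$. Let $w_1\le\dots\le w_T$ be periods with $L_t\subseteq A_{w_t}$. Then $\sum_tc_{w_t}(L_t)\le T$.*

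Indeed, the items labeled by the sets $L_t$ form a nested plan. Its $t$th assortment lies in $U_{w_t}$, so by monotonicity it earns at least $c_{w_t}(L_t)$. We call $w_t$ the *reference* of period $t$.

The simplest nested plan builds one assortment and keeps it. For $L\subseteq A_t$, the revenue lost while building $L$ is measured by
$$d_t(L)=\sum_{\{p,q\}\subseteq L}\min\{c_t(p),c_t(q)\},$$
where the sum is over unordered pairs of distinct labels. We use the increasing functions
$$\beta(v)=\frac{2T}{2T-v}\quad(0\le v\le T),\qquad \phi(v)=\frac v{2-v}\quad(0\le v\le1).$$
They satisfy $1\le\beta(v)\le2$ and $T\phi(v/T)=v\beta(v)/2=T-(T-v)\beta(v)$.

**Lemma 3.2** *If $L\subseteq A_t$ and $|L|=\ell\ge1$, then*
$$c_t(L)\le1+\frac{d_t(L)}T,\qquad c_t(L)\le\beta(\ell-1),\qquad d_t(L)\le\frac{\ell-1}2c_t(L)\le T\phi\Big(\frac{\ell-1}T\Big).$$

**Proof:** Add the labels of $L$ in nonincreasing order of share and then keep $L$, always with reference $t$. The $r$th label is absent for $r-1$ periods, so Observation 3.1 gives $Tc_t(L)-d_t(L)\le T$. Bounding each minimum by an average gives $d_t(L)\le(\ell-1)c_t(L)/2$. The remaining inequalities follow by combining these two. ∎

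Let $\Delta=\sum_{t=1}^Td_t(A_t)$. By the lemma, our plan earns at most $T+\Delta/T$, so it suffices to prove
$$\Delta\le T^2/3.\tag{1}$$

We split $\Delta$ around a period $s$, to be chosen later. Call $C=A_s$ the *core*. Write its labels as $j_1<\dots<j_k$ and let $C_y=\{j_1,\dots,j_y\}$, so that $C_y\subseteq A_{j_y}$. The other $s-k$ labels in $\{1,\dots,s\}$ have $b_i<s$, and we call them *early*. Let $\prec$ order $\{1,\dots,s\}$ by nondecreasing $b_i$, with ties broken arbitrarily. All early labels then precede all core labels.

Each term of $\sum_{t\le s}d_t(A_t)$ is indexed by a period $t$ and a pair $\{p,q\}\subseteq A_t$. We regard $t$ as a label too. If any of $t,p,q$ is early, we charge the term to the first of them under $\prec$. Let $V_i$ be the total charged to the early label $i$. The uncharged terms sum to $Q=\sum_{y=1}^kd_{j_y}(C_y)$, and hence
$$\Delta=Q+\sum_{i\text{ early}}V_i+\sum_{t>s}d_t(A_t).\tag{2}$$

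We bound the first two parts using a function $F$ on $(0,k]$ that records the revenue of the core as it grows. For $y-1<v\le y$, let
$$F(v)=c_{j_y}(C_{y-1})+(v-y+1)\,c_{j_y}(j_y).$$
By Lemma 3.2,
$$F(v)\le c_{j_y}(C_y)\le\beta(y-1)\le2.\tag{3}$$

For an early label $i$, let $N_i=\{j\le b_i:j\succ i\}$ and $N_i(t)=N_i\cap\{1,\dots,t\}$. Then $N_i\cup\{i\}\subseteq A_{b_i}$, and $N_i(t)\subseteq A_t$ for every $t\le b_i$.

**Lemma 3.3** *For every early label $i$, there is a number $\zeta\ge1$ such that*
$$V_i\le T-(T-|N_i|)\zeta\qquad\text{and}\qquad F(v)\le\zeta\ \text{ for }0<v\le|N_i\cap C|.$$
*In particular, $V_i\le|N_i|$.*

**Proof:** Let $m=|N_i|$ and $n=|N_i(i)|$. A term charged to $i$ with $t=i$ has $p,q\in N_i(i)\cup\{i\}$. The pairs containing $i$ contribute at most $c_i(N_i(i))$, and the other pairs contribute at most $\frac{n-1}2c_i(N_i(i))$. A term charged to $i$ with $t\ne i$ has $t\in N_i$ and $t>i$, and its pair consists of $i$ and a label of $N_i(t)$. Thus
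$$V_i\le W:=\frac{n+1}2c_i(N_i(i))+\sum_{t\in N_i,\ t>i}c_t(N_i(t)).$$
Let $\zeta_0$ be the largest of the values $c_t(N_i(t))$ appearing here, including the one for $t=i$.

Add the labels of $N_i(i)$ in nonincreasing order of $c_i$, with reference $i$. The first $r$ of them carry at least a fraction $r/n$ of $c_i(N_i(i))$. Then add the remaining labels $t\in N_i$ in increasing order, each with reference $t$. These $m$ periods contribute at least $W$. Insert a pause of $T-m$ periods at the set attaining $\zeta_0$. Observation 3.1 gives
$$W\le T-(T-m)\zeta_0.$$
With $n'=\max(n-1,0)$, the definition of $W$ also gives $W\le(m-n'/2)\zeta_0$. So if $\zeta_0<\beta(n')$, then
$$W\le(m-n'/2)\beta(n')=T-(T-m)\beta(n').$$
The first claim therefore holds with $\zeta=\max\{\zeta_0,\beta(n')\}\ge1$.

For the second claim, let $1\le y\le|N_i\cap C|$. Since $N_i\cap C$ consists of the core labels that are at most $b_i$, we have $C_y\subseteq N_i$. If $j_y>i$, then $c_{j_y}(C_y)\le c_{j_y}(N_i(j_y))\le\zeta_0$. If $j_y<i$, then $y\le n$, and so $c_{j_y}(C_y)\le\beta(n')$. In both cases the claim follows from (3). ∎

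To bound $Q$, we use a random nested plan. At first it moves through the core faster than one label per period, which it can afford because it takes only a sample of the labels it passes. It fills in the missing labels as it goes.

**Lemma 3.4** *Let $0<\theta\le k$, and let $\bar F(v)=\sup_{\theta\le v'\le v}F(v')$ for $\theta\le v\le k$. Then*
$$Q\le\frac{\theta T}3+\int_\theta^k\Big(\frac v2-\frac\theta3\Big)\bar F(v)\,dv-\frac{\theta(T-k)}3\bar F(k).$$

**Proof:** In $d_{j_y}(C_y)$, bound each minimum within $C_{y-1}$ by an average. Bound the minimum for a pair $\{p,j_y\}$ by $\frac34c_{j_y}(p)+\frac14c_{j_y}(j_y)$. This gives
$$d_{j_y}(C_y)\le\frac{2y-1}4c_{j_y}(C_{y-1})+\frac{y-1}4c_{j_y}(j_y)\le\int_{y-1}^y\frac v2F(v)\,dv.$$
Hence $Q\le\int_0^k\frac v2F(v)\,dv$.

Fix $v^*\in[\theta,k]$. We define a position $v(\tau)$ and a sampling rate $x(\tau)$ for $0\le\tau\le T$. On $[0,\theta]$, let
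$$v(\tau)=\theta^{1/3}\tau^{2/3},\qquad x(\tau)=(\tau/\theta)^{1/3}.$$
On $[\theta,T]$, let $x(\tau)=1$, and let $v(\tau)$ move from $\theta$ to $k$ at unit speed, except for a pause of length $T-k$ at $v^*$. For $1\le y\le k$, put
$$\pi_y(\tau)=x(\tau)\min\{1,\max\{0,v(\tau)-y+1\}\}.$$
Each $\pi_y$ is nondecreasing, starts at $0$, and is at most $1$. Their sum is $x(\tau)v(\tau)$, which grows at rate at most $1$.

Fix $\xi\in[0,1)$, and set $\tau_0=0$ and $\tau_t=t-\xi$ for $1\le t\le T$. The matrix with entries $\pi_y(\tau_t)-\pi_y(\tau_{t-1})$ is nonnegative, and its row and column sums are at most $1$. By the integrality of the bipartite matching polytope, it is the expectation of a random matching between core labels and periods. Let $L_t$ be the set of labels matched to periods $1,\dots,t$. Then $\Pr[j_y\in L_t]=\pi_y(\tau_t)$.

In particular, $L_t\subseteq C_{\lceil v(\tau_t)\rceil}$ with probability one, so we may use the reference $w_t=j_{\lceil v(\tau_t)\rceil}$. Taking expectations in Observation 3.1 gives
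$$\sum_{t=1}^Tx(\tau_t)F(v(\tau_t))\le T.$$
Averaging over $\xi$ gives $\int_0^Tx(\tau)F(v(\tau))\,d\tau\le T$. On $[0,\theta]$ we have $x\,d\tau=\frac{3v}{2\theta}\,dv$. Taking the supremum over $v^*$, we obtain
$$\frac3{2\theta}\int_0^\theta vF(v)\,dv+\int_\theta^kF(v)\,dv+(T-k)\bar F(k)\le T.$$
Multiply by $\theta/3$ and substitute into the bound on $Q$. The lemma follows because $v/2-\theta/3\ge0$ and $F\le\bar F$ on $[\theta,k]$. ∎

We can now prove our main result.

**Theorem 3.5** *For every monotone choice model and every horizon, $\mathrm{REM}\le\frac43\mathrm{OPT}$.*

**Proof:** We prove (1). Let $K=\max_tu_t$.

*Case 1: $K\ge4T/5$.* Choose $s$ with $u_s=K$, so that $k=K$. Let $D=T-K$ and $\theta=T-3D=K-2D$, and note that $\theta>0$ and $\theta\ge2D$. Define $\bar F$ as in Lemma 3.4.

Apart from $Q$, the right side of (2) has $(s-K)+(T-s)=D$ summands. Number them $1,\dots,D$, starting with the $V_i$ in the order $\prec$. We claim that the $h$th summand is at most
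$$T-\int_{w-D}^w\bar F(v)\,dv\qquad\text{for every }w\in[K-D+h-1,\ K-D+h].\tag{4}$$
These intervals of integration all lie in $[\theta,K]$.

For a summand $d_t(A_t)$, Lemma 3.2 gives $d_t(A_t)\le T\phi((K-1)/T)\le T-D\beta(K-1)$. Since $\bar F\le\beta(K-1)$ by (3), the claim holds.

For a summand $V_i$, write $|N_i|=K-\delta$, where $\delta\ge1$, and take $\zeta$ from Lemma 3.3. At most $D-h$ early labels follow $i$, so
$$|N_i\cap C|\ge K-\delta-D+h\ge w-\delta.$$
Thus $\bar F\le\zeta$ on $[w-D,w]$, except on a part of length at most $\delta$, where $\bar F\le2\le2\zeta$. The integral in (4) is therefore at most $(D+\delta)\zeta=(T-|N_i|)\zeta$, and the claim follows from Lemma 3.3.

Now average (4) over $w$ and sum over $h$. The $D$ summands total at most
$$DT-\int_\theta^K\min\{v-\theta,K-v\}\,\bar F(v)\,dv.$$
We add the bound of Lemma 3.4, substitute $v=\theta+a$, and use $\theta T/3+DT=T^2/3$. This gives
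$$\Delta\le\frac{T^2}3+\int_0^{2D}g(a)\bar F(\theta+a)\,da-\frac{\theta D}3\bar F(K),\qquad g(a)=\frac\theta6+\frac a2-\min\{a,2D-a\}.$$
Since $\int_0^{2D}g=\theta D/3$, we can rewrite this as
$$\Delta\le\frac{T^2}3-\int_0^{2D}g(a)\big(\bar F(K)-\bar F(\theta+a)\big)\,da.\tag{5}$$
Every initial integral of $g$ is nonnegative. Indeed, $\theta/6\ge D/3$, so for $0\le a\le D$,
$$\int_0^ag\ge\frac{Da}3-\frac{a^2}4\ge0,\qquad\int_0^{D+a}g\ge\frac{(D-a)^2}{12}+\frac{2a^2}3\ge0.$$
The factor multiplying $g$ in (5) is nonnegative and nonincreasing, so it is a nonnegative mixture of indicators of initial intervals. The integral in (5) is therefore nonnegative, which proves (1).

In the remaining cases, $K<4T/5$. Let $k=\lceil2T/3\rceil$, and let $s$ be the first period with $u_s=k$, if there is one.

*Case 2: $s$ exists and $s-k\le T/5$.* Put $\kappa=k/T\in[2/3,4/5)$ and $\mu=(s-k)/T\le1/5$. Let $\theta=T(2-\sqrt{4-3\kappa^2})$. Then $0<\theta\le k$, because $2-\kappa\le\sqrt{4-3\kappa^2}<2$. Moreover,
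$$\int_\theta^k\Big(\frac v2-\frac\theta3\Big)dv-\frac{\theta(T-k)}3=\frac{3k^2-4\theta T+\theta^2}{12}=0.$$
Since $\bar F(v)\le\bar F(k)$, Lemma 3.4 gives $Q\le\theta T/3$.

Each early label has $V_i\le|N_i|\le u_{b_i}-1<2T/3$, so the early labels contribute at most $\frac23\mu T^2$. For $t>s$ we have $u_t-1\le\min\{k+t-s-1,\,4T/5\}$. By Lemma 3.2 and $\phi(4/5)=2/3$,
$$\frac1{T^2}\sum_{t>s}d_t(A_t)\le\int_\kappa^{1-\mu}\phi(\min\{v,4/5\})\,dv=\int_\kappa^{4/5}\phi(v)\,dv+\frac23\Big(\frac15-\mu\Big).$$
Substituting these bounds into (2) gives
$$\frac\Delta{T^2}\le\frac{2-\sqrt{4-3\kappa^2}}3+\int_\kappa^{4/5}\phi(v)\,dv+\frac2{15}.$$
The derivative of the right side is $\kappa/\sqrt{4-3\kappa^2}-\kappa/(2-\kappa)\le0$. Its value at $\kappa=2/3$ is
$$\frac{2-\sqrt{8/3}}3+2\ln\frac{10}9<0.1224+0.2108<\frac13.$$

*Case 3: $s$ does not exist, or $s-k>T/5$.* Before period $s$, or throughout if $s$ does not exist, we have $u_t\le\min\{t,2T/3\}$. For $t\ge s$ we have $u_t\le k+t-s<t-T/5$. Thus $u_t/T\le\psi(t/T)$, where
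$$\psi(v)=\max\{\min\{v,2/3\},\ v-1/5\}.$$
The function $\psi$ is nondecreasing with slope at most $1$, so $(u_t-1)/T\le\psi((t-1)/T)$. By Lemma 3.2,
$$\frac\Delta{T^2}\le\int_0^1\phi(\psi(v))\,dv=\int_0^{4/5}\phi(v)\,dv+\frac{\phi(2/3)}5=2\ln\frac53-\frac7{10}<0.322.$$
This proves (1) in all cases. ∎

With only one round of removals, a shorter argument gives a better bound.

**Theorem 3.6** *For every monotone choice model and every horizon, a plan with one round of removals earns at most $\frac54\mathrm{OPT}$.*

**Proof:** We may assume that $U_1\subseteq\dots\subseteq U_q$ and $U_{q+1}\subseteq\dots\subseteq U_T$ for some $1\le q<T$. Write $z_t=R(U_t)$. Following $U_1,\dots,U_q$, with a pause of $T-q$ periods at the best of them, is a nested plan. Hence $\sum_{t\le q}z_t\le(q/T)\mathrm{OPT}$.

For $a>q$, consider the nested plan that builds $U_a$ in nonincreasing order of share, keeps it through period $a$, and then follows $U_{a+1},\dots,U_T$. Since $|U_a|\le a$, it earns at least $(t/a)z_a$ in each period $t\le a$. Writing $G_a=\mathrm{OPT}-\sum_{t\ge a}z_t$, we get
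$$G_a\ge\frac{a-1}2z_a=\frac{a-1}2(G_{a+1}-G_a).$$
Thus $G_a\ge\frac{a-1}{a+1}G_{a+1}$. As $G_{T+1}=\mathrm{OPT}$, it follows that $G_{q+1}\ge\frac{q(q+1)}{T(T+1)}\mathrm{OPT}$. Therefore
$$\sum_{t=1}^Tz_t\le\Big(\frac qT+1-\frac{q(q+1)}{T(T+1)}\Big)\mathrm{OPT}=\Big(1+\frac{q(T-q)}{T(T+1)}\Big)\mathrm{OPT}\le\frac54\mathrm{OPT}.\qquad∎$$

## 4 Tightness

We now show that neither constant can be improved. The first construction uses items that earn revenue immediately but take away the customers of all more expensive items. We call them *blockers*.

**Theorem 4.1** *For every $\eta>0$, there are a horizon and a utility maximization model for which $\mathrm{REM}\ge(4/3-\eta)\mathrm{OPT}$ and $\mathrm{OPT}>0$.*

**Proof:** Let $T=m(m+1)$. There are ordinary items $1,\dots,m^2$, each of *value* $1$. For each level $\sigma\in\{0,m,\dots,(m-1)m\}$, there is a blocker of value
$$B_\sigma=\frac{(T-\sigma)(T-\sigma+1)}{2T}.$$
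We also set $B_T=0$. For every level $\sigma$, and for $\sigma=T$,
$$\sum_{t=1}^T\big(B_\sigma+\min\{t,\sigma\}\big)=\frac{T(T+1)}2.\tag{6}$$

List the ordinary items in order, and insert the blocker of level $\sigma$ just before ordinary item $\sigma+1$. Let $0<\epsilon<1/2$. The revenue of the item in position $p$ is its value times $\epsilon^{-p}$. A customer is of type $p$ with probability $\epsilon^p$, and buys nothing with the remaining probability. Type $p$ ranks the blockers before position $p$ first, in list order, then the item in position $p$, and then leaving without a purchase. This is a utility maximization model.

The contribution of type $p$ is the value of item $p$ if that item is bought, and tends to zero with $\epsilon$ otherwise. Let $\sigma(S)$ be the lowest level of a blocker in $S$, or $T$ if there is none. As $\epsilon\to0$, the revenue of $S$ tends to
$$R_0(S)=B_{\sigma(S)}+\big|\{\text{ordinary items }j\in S:j\le\sigma(S)\}\big|.$$
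There are finitely many plans for fixed $m$, so it suffices to work with $R_0$.

In a nested plan $S_1,\dots,S_T$, the levels $\sigma_t=\sigma(S_t)$ are nonincreasing. Hence, for all $t$ and $t'$,
$$\min\{t,\sigma_t\}+\min\{t',\sigma_{t'}\}\le\min\{t,\sigma_{t'}\}+\min\{t',\sigma_t\}.$$
Summing over $t$ and $t'$, and using $|S_t|\le t$ and (6), we get
$$\sum_tR_0(S_t)\le\sum_t\big(B_{\sigma_t}+\min\{t,\sigma_t\}\big)\le\frac1T\sum_{t'}\sum_t\big(B_{\sigma_{t'}}+\min\{t,\sigma_{t'}\}\big)=\frac{T(T+1)}2.$$

With removals, we use phases $\ell=0,\dots,m-1$ of $m+1$ periods each. In the first period of phase $\ell$, remove the previous blocker, if any, and introduce the blocker of level $\ell m$. In the other periods, introduce the ordinary items $\ell m+1,\dots,(\ell+1)m$. Every period of this phase earns
$$B_{\ell m}+\ell m\ge\frac T2+\frac{(\ell m)^2}{2T}.$$
The total is at least $T^2/2+(m/2)\sum_{\ell<m}\ell^2=(2/3-o(1))T^2$ as $m\to\infty$. Dividing by $T(T+1)/2$ proves the theorem. ∎

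In the multinomial logit model, each item has a weight $\omega_j>0$, and $P_j(S)=\omega_j/(1+\sum_{i\in S}\omega_i)$.

**Theorem 4.2** *For every $\eta>0$, there are a horizon and a multinomial logit model with $\mathrm{OPT}>0$ for which a plan that removes only one item earns at least $(5/4-\eta)\mathrm{OPT}$.*

**Proof:** Take $T$ light items of weight $\epsilon$ and revenue $1/\epsilon$, and one heavy item of weight $1/\epsilon$ and revenue $(T+1)/2$. As $\epsilon\to0$, the revenue of $S$ tends to $(T+1)/2$ if $S$ contains the heavy item, and to $|S|$ otherwise. We again work in the limit.

A nested plan that lacks the heavy item for exactly $q$ periods earns at most
$$\frac{q(q+1)}2+\frac{(T-q)(T+1)}2\le\frac{T(T+1)}2.$$
Now introduce the heavy item first, add one light item in each later period, and remove the heavy item once there are more than $(T+1)/2$ light items. This plan earns $\sum_t\max\{(T+1)/2,\,t-1\}=(5/8+o(1))T^2$, and the ratio tends to 5/4. ∎

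The formal definition in [8] requires only that the assortments be nested with $|S_t|\le t$, so the firm may save unused introductions. All four theorems remain true if both kinds of plan have this freedom, that is, if a plan may make up to $t$ introductions during its first $t$ periods. The proofs of Theorems 3.6, 4.1 and 4.2 apply unchanged.

For Theorem 3.5, give the $i$th introduction the label $i$, and leave unused labels blank. This introduction takes place no earlier than period $i$. Let $b_i$ be the last period of its stay, and set its share to zero until it takes place. In Observation 3.1, offer in period $t$ the items of those labels in $L_t$ whose introductions occur by period $w_t$. This assortment lies in $U_{w_t}$ and has at most $t$ items, and the assortments are nested because the references are nondecreasing. The observation therefore still holds, and the rest of the proof is unchanged.

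For the multinomial logit model with any number of removals, our results place the supremum of $\mathrm{REM}/\mathrm{OPT}$ between 5/4 and 4/3. We leave its exact value open.
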